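# Optimal Exponents for Sublinear-Time Opinion Estimation in the Friedkin–Johnsen Model on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Friedkin–Johnsen (FJ) model describes how opinions in a social network settle under peer influence. Neumann, Dong and Peng (WebConf'24) showed that in a $d$-regular graph, a node's equilibrium opinion can be approximated deterministically within $\pm\epsilon$ in time $(d/\epsilon)^{O(d\log(1/\epsilon))}$. Feng, Li and Peng later obtained randomized time $O(d\epsilon^{-2}\log(1/\epsilon))$.

We determine the best bounds that do not depend on the graph size, for unweighted graphs of maximum degree $d\ge3$ with query access to the innate opinions. The deterministic complexity is $(2\epsilon)^{-\gamma_d}$ up to a factor polynomial in $d$, for an explicit $\gamma_d\sim d\ln d$. For $\epsilon$ below an absolute constant, the randomized complexity is $\Theta(d\epsilon^{-\beta_d})$, where $\beta_d=2\gamma_d/(\gamma_d+2)<2$.

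Our main result is that most of this gap disappears if the error is measured in root mean square over the nodes, or if 1% of the nodes may be exceptions. A deterministic algorithm then runs in time $d^{O(\log\log d)}$ for fixed $\epsilon$, and in time $\epsilon^{-\beta_d-o(1)}$ for fixed $d$. The exponent $\beta_d$ is again optimal. Given sorted adjacency lists, the method also yields a weaker bound in terms of the average degree.

## 1 Introduction

Studies of polarization in social networks often rely on a model of opinion formation. When the network is too large to read, one would like to evaluate the model at a single user from a small part of the data.

In the *Friedkin–Johnsen model* [2], each node $u$ of an undirected $n$-node graph $G=(V,E)$ holds a fixed *innate opinion* $s_u\in[0,1]$. It repeatedly replaces its *expressed opinion* by the average of $s_u$ and the expressed opinions of its neighbors. The expressed opinions converge to $z^*=(I+L)^{-1}s$, where $L=D-A$ is the Laplacian of $G$.

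The main theorem of Neumann, Dong and Peng [1] gives a deterministic estimate of $z_u^*$ within $\pm\epsilon$ in time $(d/\epsilon)^{O(d\log(1/\epsilon))}$ when $G$ is $d$-regular. This bound is independent of $n$, but it is exponential in $d$ and superpolynomial in $1/\epsilon$. With randomness, $O(d\epsilon^{-2}\log(1/\epsilon))$ queries suffice [5]. We ask how far both bounds can be improved and how much of the gap between them is necessary.

**Our contributions.** We assume that the following queries take time $O(1)$:

- given a node $v$, return its degree $d_v$;
- given $v$ and $i$, return the $i$-th entry $v'$ of the adjacency list of $v$ and the number $w_{vv'}$ of edges joining them;
- given a node $v$, return $s_v$.

For $d\ge3$, let $\theta$ be the smaller root of $(d-1)\theta^2-(d+1)\theta+1=0$, and set
$$\rho=(d-1)\theta,\qquad \gamma_d=\frac{\ln(d-1)}{\ln(1/\rho)},\qquad \beta_d=\frac{2\gamma_d}{\gamma_d+2}.$$
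For example, $(\gamma_3,\beta_3)\approx(1.30,0.79)$, $(\gamma_4,\beta_4)\approx(3.05,1.21)$ and $(\gamma_{10},\beta_{10})\approx(18.9,1.81)$. As $d$ grows, $\gamma_d\sim d\ln d$ and $\beta_d\to2$. Table 1 lists our bounds.

*Table 1: Cost of estimating one opinion in unweighted graphs of maximum degree $d\ge3$. Here $\Lambda=\log(4/\epsilon)$, and $N_d(\epsilon)$ is an explicit integer between $d^{-2}(2\epsilon)^{-\gamma_d}$ and $3d(2\epsilon)^{-\gamma_d}$. The lower bounds concern query bounds that are independent of $n$. The second one needs $\epsilon$ below an absolute constant.*

| Guarantee | Earlier FJ bound | Our running time | Our lower bound |
|---|---|---|---|
| Deterministic, every node | $(d/\epsilon)^{O(d\log(1/\epsilon))}$, regular graphs [1] | $O(N_d(\epsilon))$ | $N_d(\epsilon)$ |
| Randomized, every node | $O(d\epsilon^{-2}\log(1/\epsilon))$ [5] | $O(d\epsilon^{-\beta_d})$ | $\Omega(d\epsilon^{-\beta_d})$ |
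| Deterministic, root mean square | as in the first row | $\epsilon^{-\beta_d}(d\Lambda)^{O(\log\log d+\sqrt{\Lambda\log\Lambda})}$ | $\Omega(d^{-3}\epsilon^{-\beta_d})$ |

*When every node must be estimated well*, the first row replaces the theorem of [1] by an optimal one. It needs no regularity and is polynomial in $1/\epsilon$. The second row is tight in $d$ and $\epsilon$ simultaneously.

*When almost all nodes must be estimated well*, deterministic algorithms become far stronger. For fixed $\epsilon$, a guarantee at every node costs $d^{\Theta(d)}$, whereas a guarantee at 99% of the nodes costs only $d^{O(\log\log d)}$. For fixed $d$, the exponent of $1/\epsilon$ falls from $\gamma_d$ to the randomized exponent $\beta_d$. The graph and the opinions remain worst-case, and neither is preprocessed.

There are two technical ingredients. (1) We expand $z^*$ in non-backtracking walks. The expansion loses nothing on graphs of large girth, which makes the upper and lower bounds meet. (2) We replace the random walks by a fixed list of walks with signed coefficients. For relative accuracy $\eta$, our list has $\eta^{-2}$ walks up to a lower-order factor, as many as Monte Carlo sampling needs.

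### 1.1 Related Work

Xu, Bao and Zhang [3] approximate all of $z^*$ in near-linear time. The randomized algorithm of [1] builds on the local solver of Andoni, Krauthgamer and Pogrow [4], which Kwok, Wei and Yang [6] extended to asymmetric systems. Sun et al. [7] estimate FJ quantities by sampling partial forests. The bound of Feng, Li and Peng [5] also covers real weights, with $d$ the maximum weighted degree, and it is $O(d\epsilon^{-2})$ in expectation. They prove an $\Omega(d)$ lower bound for weighted graphs at constant error.

On regular graphs, the rows of $(I+L)^{-1}$ are personalized PageRank vectors, whose localization is studied in [8]. Truncating the usual Neumann series already gives a deterministic exponent $\gamma'_d=\ln d/\ln(1+1/d)$. Weare and Webber [9] approximate PageRank vectors of bounded-degree graphs faster than the Monte Carlo rate. Their rate corresponds to the exponent $2\gamma'_d/(\gamma'_d+2)$. These exponents exceed ours for every $d\ge3$; for $d=3$ they are $3.82$ and $1.31$. Combining exact local computation with sampling is a standard idea [10]. The non-backtracking expansion of the resolvent is also well known [11, 12].

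Our derandomization builds on the generator of Impagliazzo, Nisan and Wigderson [13], on derandomized squaring [14], and on their use for Laplacian systems [15] and permutation branching programs [16]. The factor $d^{O(\log\log d)}$ comes from this line of work. Generators with signed coefficients were introduced in [17] and developed in [18–21]. For unbounded-width permutation programs of length $t$ with one accepting state, Cheng and Wu [21] obtain seed length
$$O\big(\log t\,(\log\log t+\sqrt{\log(1/\eta)})+\log(1/\eta)\big).$$
To reach $\beta_d$, we need the coefficient of the last term to be $2$. We obtain it by applying Smolyak's sparse-grid rule [23] to differences of Ramanujan graphs, at the price of a factor $\sqrt{\log\log(1/\eta)}$ in the middle term. Related telescoping sums of samplers appear in [17]. Our Lemma 7 is a version of the error reduction of [19, 20] and uses the singular-value approximation of [22].

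### 1.2 Notation

Except in Section 3.2, $G$ is unweighted and has maximum degree at most $d$, where $d\ge3$ is known. Parallel edges are allowed, which covers integer weights. All lower bounds use simple connected $d$-regular graphs.

Some restriction on weights is necessary for a deterministic guarantee at every node. In the complete graph with weights $d/(n-1)$, all entries of $(I+L)^{-1}$ are at least $3/(4n)$, so error $1/6$ requires reading $\Omega(n)$ opinions.

Throughout, $\epsilon\in(0,1/2)$, $\log$ has base 2, and arithmetic has unit cost. We write $\gamma=\gamma_d$ and $\beta=\beta_d$, and often use
$$\rho=(d-1)^{-1/\gamma},\qquad 1/\beta=1/2+1/\gamma.$$
The symbol $\|\cdot\|$ denotes the Euclidean norm or the spectral norm. We write $J$ for the $N\times N$ matrix with all entries $1/N$, where $N$ is clear from the context.

## 2 Guarantees for Every Node

### 2.1 Estimating Expressed Opinions Deterministically

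**Relationship to non-backtracking walks.** Give each node $v$ the *ports* $(v,0),\dots,(v,d-1)$. The first $d_v$ ports correspond to its adjacency list, and the others are *dummy* ports. Let $\operatorname{rot}$ be the involution that swaps the two ports of each edge and fixes the dummy ports. Parallel edges are matched in list order. One evaluation of $\operatorname{rot}$ takes time $O(d)$.

A port $p$ *leads to* the node that owns $\operatorname{rot}(p)$. A *walk* of length $t$ from $u$ is a sequence of ports $p_1,\dots,p_t$, where $p_1$ belongs to $u$, each $p_{j+1}$ belongs to the node that $p_j$ leads to, and $p_{j+1}\ne\operatorname{rot}(p_j)$. Thus all our walks are non-backtracking. The walk ends at the node that $p_t$ leads to, or at $u$ if $t=0$. There are $d(d-1)^{t-1}$ walks of length $t\ge1$ from $u$, and between $(d-1)^r$ and $3(d-1)^r$ walks of length at most $r$.

Give a walk of length $t$ the *weight* $c\theta^t$, where $c=\theta/(1-\theta^2)$. Let $\pi_t$ be the total weight of the walks of length $t$ from a node, and let $\tau_r=\sum_{t>r}\pi_t$.

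**Lemma 1.** *The entry $(I+L)^{-1}_{uv}$ is the total weight of the walks from $u$ to $v$. Moreover, $\sum_t\pi_t=1$ and*
$$\rho^{r+1}\le\tau_r=(1-c)\rho^r\le\rho^r,\qquad \tfrac1d<1-\rho<\tfrac1{d-1},\qquad c>\tfrac1{d+1}.$$

In particular $\rho>1/2$, $\gamma\ge1$, $2/3\le\beta<2$ and $\gamma\sim d\ln d$. Proofs not given in the main text are in the appendix.

> **Algorithm 1: Deterministic estimate of $z_u^*$**
> 1. List the walks from $u$ by increasing length, and stop as soon as their total weight $\sigma$ is at least $1-2\epsilon$.
> 2. Return $(1-\sigma)/2$ plus the weighted sum of the innate opinions at their ends.

Let $N_d(\epsilon)$ be the number of listed walks. It depends only on $d$ and $\epsilon$.

**Theorem 2.** *On graphs of maximum degree at most $d$, Algorithm 1 estimates $z_u^*$ within $\pm\epsilon$. It reads at most $N_d(\epsilon)$ innate opinions and runs in time $O(N_d(\epsilon))$, where*
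$$d^{-2}(2\epsilon)^{-\gamma_d}\le N_d(\epsilon)\le3d\,(2\epsilon)^{-\gamma_d}.$$
*Every deterministic algorithm with this error guarantee reads at least $N_d(\epsilon)$ innate opinions on some $d$-regular instance, even if it is given the whole graph.*

Thus the number of opinion queries is exactly optimal, and the exponential dependence on $d$ in [1] cannot be removed for this guarantee.

### 2.2 Estimating Expressed Opinions with Randomness

We now sum the short walks exactly and sample the long ones. Let $r$ be the least integer with $(d-1)^r\ge\epsilon^{-\beta}$. Then
$$(d-1)^r\le d\epsilon^{-\beta},\qquad \tau_r\le\rho^r\le\epsilon^{\beta/\gamma}=\epsilon^{1-\beta/2}.\tag{1}$$
So there are $O(d\epsilon^{-\beta})$ walks of length at most $r$, and the average over the longer walks is needed only to accuracy $\epsilon^{\beta/2}$.

**Theorem 3.** *On graphs of maximum degree at most $d$, a randomized algorithm estimates $z_u^*$ within $\pm\epsilon$ with probability at least $2/3$ in time $O(d\epsilon^{-\beta_d})$. Conversely, let $\epsilon\le\epsilon_0$. An algorithm that achieves this guarantee with at most $q$ queries on all $d$-regular graphs has $q=\Omega(d\epsilon^{-\beta_d})$. The constant $\epsilon_0>0$ and the hidden constants are absolute.*

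The lower bound allows queries to arbitrary nodes, including uniformly random ones.

## 3 Guarantees for Almost All Nodes

### 3.1 Estimating Expressed Opinions Deterministically

For a deterministic algorithm, let $\tilde z_u$ denote its output on node $u$. The following is our main result.

**Theorem 4.** *Let $\Lambda=\log(4/\epsilon)$. There is a deterministic algorithm that, given a node $u$ of a graph of maximum degree at most $d$, returns $\tilde z_u$ in time*
$$\epsilon^{-\beta_d}\,(d\Lambda)^{O(\log\log d+\sqrt{\Lambda\log\Lambda})}.$$
*For every such graph and every $s$, its outputs satisfy $\|\tilde z-z^*\|\le\epsilon\|s\|\le\epsilon\sqrt n$.*

The time is $d^{O(\log\log d)}$ for fixed $\epsilon$ and $\epsilon^{-\beta_d-o(1)}$ for fixed $d$. By Markov's inequality, running the algorithm with parameter $\epsilon\sqrt\delta$ gives error at most $\epsilon$ at all but $\delta n$ nodes. The exceptional nodes depend on the input, and the algorithm does not identify them.

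The exponent is optimal even for randomized algorithms that know the graph.

**Proposition 5.** *Suppose an algorithm reads at most $q\ge1$ innate opinions per call. Suppose that on every $d$-regular instance it has error at most $\epsilon$ with probability at least $2/3$, over its coins and a uniformly random node. Then $q=\Omega(d^{-3}\epsilon^{-\beta_d})$.*

Root-mean-square error $\epsilon/2$ implies this hypothesis, so the lower bound applies to the guarantee of Theorem 4.

#### 3.1.1 Proof of Theorem 4

Let $\Sigma$ be a finite alphabet and let $(U_a)_{a\in\Sigma}$ be orthogonal matrices of a common dimension. Write $P=\mathbb E_aU_a$ for their average. For a word $\omega=a_1\cdots a_t$, write $U_\omega=U_{a_1}\cdots U_{a_t}$.

**Proposition 6.** *Let $m\ge2$ and $0\le t\le2^m$ be integers, $\eta\in(0,1/2]$ and $\Lambda\ge\log(2/\eta)$. In deterministic time*
$$\eta^{-2}\,|\Sigma|^{O(1)}\,2^{O(m\log m+m\sqrt{\Lambda\log\Lambda})}$$
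*one can list words $\omega_i\in\Sigma^t$ and real coefficients $c_i$ such that $\|\sum_ic_iU_{\omega_i}-P^t\|\le\eta$ for every family $(U_a)$ of orthogonal matrices, of any dimension.*

We first deduce the theorem. Take $\Sigma=\{1,\dots,d-1\}$. Let $\sigma_a(p)$ be the port obtained from $\operatorname{rot}(p)$ by adding $a$ to its index modulo $d$. Each $\sigma_a$ permutes the ports, so $(U_af)(p)=f(\sigma_a(p))$ defines an orthogonal matrix. The ports that may follow $p$ in a walk are exactly the $\sigma_a(p)$. Hence a first port and a word in $\Sigma^{t-1}$ specify a walk of length $t$.

> **Algorithm 2: Deterministic estimate for almost all nodes**
> 1. Choose $r$ as in (1). Set $\ell=\lceil d\ln(2/\epsilon)\rceil$ and $\eta=\epsilon^{\beta/2}/2$.
> 2. Compute the exact contribution to $z_u^*$ of the walks of length at most $r$.
> 3. For each $t$ with $r<t\le\ell$, obtain the list $(\omega_i,c_i)$ of Proposition 6 for length $t-1$ and error $\eta$. For each $i$ and each port $p$ of $u$, follow the walk specified by $p$ and $\omega_i$ to its end $v$, and add $\pi_tc_is_v/d$.
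> 4. Return the total.

Let $\mathcal B$ map a vector on nodes to the vector on ports that assigns to $p$ the value at the node that $p$ leads to. Let $\mathcal A$ map a vector on ports to its averages over the ports of each node. Then $\|\mathcal B\|=\sqrt d$ and $\|\mathcal A\|=1/\sqrt d$. By Lemma 1,
$$z^*=cs+\sum_{t\ge1}\pi_t\,\mathcal AP^{t-1}\mathcal Bs.$$
Algorithm 2 keeps the terms with $t\le r$. For $r<t\le\ell$, it replaces $P^{t-1}$ by a matrix within distance $\eta$ that does not depend on $u$. It drops the other terms. Since $\|P\|\le1$ and $\tau_\ell\le(1-1/d)^\ell\le\epsilon/2$, inequality (1) gives
$$\|\tilde z-z^*\|\le(\tau_r\eta+\tau_\ell)\|s\|\le\epsilon\|s\|.$$

Step 2 takes time $d^{O(1)}\epsilon^{-\beta}$. In Step 3, we use Proposition 6 with $m=\lceil\log\ell\rceil$ and $\Lambda=\log(4/\epsilon)\ge\log(2/\eta)$. There are at most $\ell$ lists, and each word costs $O(d^2\ell)$ to process. Since $\eta^{-2}=4\epsilon^{-\beta}$ and $\ell=O(d\Lambda)$, Theorem 4 follows. ∎

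Proposition 6 follows from two lemmas. Given a finite set $S$ of *seeds*, call a matrix an *$S$-average* if it has the form $\mathbb E_{a\in S}U_{\omega(a)}$ for a table of words $\omega(a)$ of equal length. In both lemmas, the constructions do not depend on the matrices $U_a$.

The first lemma reduces a long product to short products of $S$-averages.

**Lemma 7.** *Let $m,k\ge1$ and $0\le t\le2^m$ be integers and let $R\ge2$. There is a set $S$ of size at most $|\Sigma|(mR)^{O(m)}$ such that $P^t$ is within $4R^{-k}$ of a sum of at most $4^{mk}$ terms. Each term is, up to sign, a product of at most $mk$ $S$-averages whose word lengths add up to $t$. The tables and terms can be computed in time $(|\Sigma|(mR)^m2^{mk})^{O(1)}$.*

Expanding a product of $q$ such averages would give $|S|^q$ words. The second lemma avoids this, and it is the source of the exponent 2.

**Lemma 8.** *Let $\eta'\in(0,1)$ and $\xi\in(0,1/2]$. A product of $q$ $S$-averages is within $\eta'$ of a linear combination of matrices $U_\omega$, where each $\omega$ concatenates one word from each table. This combination can be computed in time $|S|^{O(1)}\eta'^{-2-6\xi}\xi^{-O(q)}$, with each $\omega$ represented by its $q$ seeds.*

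*Proof of Proposition 6.* Apply Lemma 7 with
$$k=\lceil\sqrt{\Lambda/\log\Lambda}\,\rceil,\qquad R=2^{\lceil(\Lambda+2)/k\rceil}.$$
Its error is at most $2^{-\Lambda}\le\eta/2$. Apply Lemma 8 to each term with $\eta'=4^{-mk}\eta/2$ and $\xi=1/\Lambda$. The total error is at most $\eta$.

Since $(2/\eta)^{6\xi}\le64$, we have $\eta'^{-2-6\xi}\le\eta^{-2}2^{O(mk)}$. So the total time is $\eta^{-2}|\Sigma|^{O(1)}(mR)^{O(m)}\Lambda^{O(mk)}$. Both $\log R$ and $k\log\Lambda$ are $O(\sqrt{\Lambda\log\Lambda})$, which gives the claim. ∎

### 3.2 Graphs with Arbitrary Degrees

Social networks usually contain a few nodes of very large degree. Proposition 6 handles these too, provided $\operatorname{rot}$ can be evaluated quickly.

**Theorem 9.** *Let $G$ be a simple unweighted graph whose adjacency lists are sorted by node label. Let $\bar d\ge1$ be a known upper bound on its average degree, and let $\Gamma=\log(4\bar d/\epsilon)$. A deterministic algorithm returns $\tilde z_u$ in time $2^{O(\Gamma^{3/2}\sqrt{\log\Gamma})}\log n$, and its outputs satisfy $\|\tilde z-z^*\|\le\epsilon\sqrt n$.*

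## 4 Conclusion

For unweighted graphs of bounded degree, we determined the size-independent cost of estimating one FJ opinion, deterministically and, for small $\epsilon$, with randomness. We also showed that a deterministic algorithm attains the optimal randomized exponent if a small constant fraction of the nodes may be exceptions. We leave open whether its cost for fixed $\epsilon$ can be reduced from $d^{O(\log\log d)}$ to a polynomial in $d$.

## References

[1] S. Neumann, Y. Dong, P. Peng. Sublinear-time opinion estimation in the Friedkin–Johnsen model. WebConf 2024.

[2] N. Friedkin, E. Johnsen. Social influence and opinions. J. Math. Sociology, 1990.

[3] W. Xu, Q. Bao, Z. Zhang. Fast evaluation for relevant quantities of opinion dynamics. WebConf 2021.

[4] A. Andoni, R. Krauthgamer, Y. Pogrow. On solving linear systems in sublinear time. ITCS 2019.

[5] W. Feng, Z. Li, P. Peng. Sublinear-time algorithms for diagonally dominant systems and applications to the Friedkin–Johnsen model. arXiv:2509.13112.

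[6] T. C. Kwok, Z. Wei, M. Yang. On solving asymmetric diagonally dominant linear systems in sublinear time. arXiv:2509.13891.

[7] H. Sun, Y. Sun, X. Zhou, Z. Zhang. Fast computation and optimization for opinion-based quantities of Friedkin–Johnsen model. arXiv:2606.26601.

[8] D. Gleich, K. Kloster, H. Nassar. Localization in seeded PageRank. arXiv:1509.00016.

[9] J. Weare, R. Webber. Randomly sparsified Richardson iteration: a dimension-independent sparse linear solver. arXiv:2309.17270.

[10] P. Lofgren, S. Banerjee, A. Goel. Personalized PageRank estimation and search: a bidirectional approach. WSDM 2016.

[11] R. Bauerschmidt, J. Huang, H.-T. Yau. Local Kesten–McKay law for random regular graphs. arXiv:1609.09052.

[12] S. Hua. PageRank on Lubotzky–Phillips–Sarnak graphs. arXiv:2610.00109.

[13] R. Impagliazzo, N. Nisan, A. Wigderson. Pseudorandomness for network algorithms. STOC 1994.

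[14] E. Rozenman, S. Vadhan. Derandomized squaring of graphs. RANDOM 2005.

[15] J. Murtagh, O. Reingold, A. Sidford, S. Vadhan. Derandomization beyond connectivity: undirected Laplacian systems in nearly logarithmic space. FOCS 2017.

[16] W. Hoza, E. Pyne, S. Vadhan. Pseudorandom generators for unbounded-width permutation branching programs. ITCS 2021.

[17] M. Braverman, G. Cohen, S. Garg. Hitting sets with near-optimal error for read-once branching programs. STOC 2018.

[18] E. Pyne, S. Vadhan. Pseudodistributions that beat all pseudorandom generators. CCC 2021.

[19] L. Chen, W. Hoza, X. Lyu, A. Tal, H. Wu. Weighted pseudorandom generators via inverse analysis of random walks and shortcutting. FOCS 2023.

[20] E. Chattopadhyay, J.-J. Liao. Recursive error reduction for regular branching programs. arXiv:2309.04551.

[21] K. Cheng, R. Wu. Weighted pseudorandom generators for read-once branching programs via weighted pseudorandom reductions. SODA 2026.

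[22] A. Ahmadinejad, J. Peebles, E. Pyne, A. Sidford, S. Vadhan. Singular value approximation and sparsifying random walks on directed graphs. FOCS 2023.

[23] S. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. Dokl. Akad. Nauk SSSR, 1963.

[24] M. B. Cohen. Ramanujan graphs in polynomial time. FOCS 2016.

[25] P. Erdős, H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. Wiss. Z. Univ. Halle, 1963.

[26] P. Erdős. On a lemma of Littlewood and Offord. Bull. AMS, 1945.

[27] S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. Bull. AMS, 2006.

## A Omitted Proofs

### A.1 Useful Tools

**Large girth [25].** For every $d\ge3$, there are connected simple $d$-regular graphs of arbitrarily large girth.

**Anti-concentration [26].** Let $a_1,\dots,a_k\ge a>0$ and let $b_1,\dots,b_k$ be independent uniform bits. Then $\sum_ia_ib_i$ lies in a given half-open interval of length $a$ with probability at most $2^{-k}\binom k{\lfloor k/2\rfloor}\le k^{-1/2}$. Hence, for every $x$,
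$$\Pr\Big[\Big|\sum_ia_ib_i-x\Big|\le\epsilon\Big]\le(1+2\epsilon/a)\,k^{-1/2}.\tag{2}$$

**Ramanujan graphs [24].** Cohen's algorithmic version of a theorem of Marcus, Spielman and Srivastava constructs a $g$-regular bipartite multigraph with $N$ nodes per side whose nontrivial eigenvalues have absolute value at most $2\sqrt{g-1}$. It works for all $N$ and $g\ge3$, in deterministic time polynomial in $N$ and $g$.

For $\lambda\in\{1,\frac12,\frac14,\dots\}$, the *$\lambda$-expander* on a set of size $N$ is this graph with $g=4\lambda^{-2}$ if $4\lambda^{-2}<N$, and the complete bipartite graph otherwise. It has degree at most $4\lambda^{-2}$ and takes time $N^{O(1)}$ to construct. Its doubly stochastic biadjacency matrix $H$ satisfies $\|H-J\|\le\lambda$.

**Gabber–Galil expanders [27, Section 8].** For every $k$, there are eight explicit affine permutations of $\mathbb Z_k^2$ whose permutation matrices have an average within $5\sqrt2/8<1$ of $J$.

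### A.2 Proof of Lemma 1

The polynomial defining $\theta$ is positive at $1/(d+1)$ and negative at $1/d$, so $\theta$ lies between these values. Its equation can be written as $(1-\theta)(1-\rho)=\theta$. This gives the bounds on $1-\rho$ and shows that $\theta<c=(1-\rho)/(1+\theta)<1-\rho$.

Let $B_t(u,v)$ count the walks of length $t$ from $u$ to $v$. Then $B_0=I$ and $B_1=dI-L$. Appending an arbitrary port to a walk either extends it or undoes its last step. Therefore
$$B_1^2=B_2+dI,\qquad B_tB_1=B_{t+1}+(d-1)B_{t-1}\quad(t\ge2).$$
Since $\rho<1$, the series $F=\sum_t\theta^tB_t$ converges, and
$$FB_1=\frac{F-I}{\theta}+(d-1)\theta F+\theta I=(d+1)F-\frac1cI.$$
Thus $cF(I+L)=I$, which is the first claim. As $(I+L)^{-1}\mathbf 1=\mathbf 1$, the $\pi_t$ sum to 1. Finally, $\pi_0=c$ and $\pi_{t+1}=\rho\pi_t$ for $t\ge1$. Hence $\tau_r=(1-c)\rho^r$, and $\rho\le1-c\le1$ gives the remaining bounds. ∎

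### A.3 Proof of Theorem 2

*Upper bound.* The unlisted walks contribute a value in $[0,1-\sigma]$. So the error is at most $(1-\sigma)/2\le\epsilon$.

We list the walks by breadth-first search, storing only their last step. After a dummy step, we skip the same dummy port. After a step along an edge, we skip one port leading back; which one is irrelevant, since parallel edges are interchangeable. Thus we never evaluate $\operatorname{rot}$, and each walk costs amortized time $O(1)$.

Let $h\ge0$ be least with $\tau_h\le2\epsilon$. Then $(d-1)^{h-1}\le N_d(\epsilon)\le3(d-1)^h$. Lemma 1 gives $\rho^{h+1}\le2\epsilon<\rho^{h-1}$, that is,
$$(d-1)^{h-1}<(2\epsilon)^{-\gamma}\le(d-1)^{h+1}.$$
The bounds on $N_d(\epsilon)$ follow.

*Lower bound.* Suppose an algorithm always reads at most $q<N_d(\epsilon)$ opinions. The $q$ heaviest walks from a node have total weight $\sigma_q<1-2\epsilon$. Choose $R$ with $\tau_R<1-2\epsilon-\sigma_q$, and a node $u$ in a $d$-regular graph of girth greater than $2R$. The walks from $u$ of length at most $R$ have distinct ends.

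Run the algorithm on $s=0$, and let $s'$ be the indicator vector of the nodes whose opinions it did not read. The algorithm gives the same answer on $s$ and $s'$. The correct value is $0$ for $s$, and at least $1-\tau_R-\sigma_q>2\epsilon$ for $s'$. So it errs on one of them. ∎

### A.4 Proof of Theorem 3

*Upper bound.* With $r$ as in (1), list the walks of length at most $r$ and sum their contributions. As in A.3, this takes time $O(d\epsilon^{-\beta})$.

To sample a longer walk with probability proportional to its weight, choose a listed walk of length $r$ uniformly. Then extend it by $j\ge1$ uniform steps, where $j$ has probability $(1-\rho)\rho^{j-1}$. The mean of $j$ is less than $d$.

A step takes expected time $O(1)$ by rejection sampling from the $d$ ports. After a dummy step, reject the same dummy port. After a step from $v$ to $v'$, reject a port leading to $v$ with probability $1/w_{vv'}$.

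Draw $k=\lceil2\epsilon^{-\beta}\rceil$ independent samples, and add $\tau_r$ times the mean innate opinion at their ends. The estimate is unbiased. By (1), its variance is at most $\tau_r^2/(4k)\le\epsilon^2/8$. The expected time is $O(d\epsilon^{-\beta})$, and we abort after eight times this bound. By the inequalities of Chebyshev and Markov, the failure probability is at most $1/4$.

*Lower bound.* Let $k=\lfloor(1000\epsilon)^{-\beta}\rfloor$. Since $2/3\le\beta<2$, for a small absolute $\epsilon_0$ we have $k\ge200$ and $k=\Theta(\epsilon^{-\beta})$. Suppose that $q\le kd/2$.

*Step 1: The instance.* Let $h$ be least with $(d-1)^h\ge k$, and let $R=h+2d$. Take a node $u$ in a $d$-regular graph of girth greater than $2(R+q)+1$. We view the ball of radius $R+q$ around $u$ as a rooted tree.

Choose $k$ disjoint groups of nodes at depth $h$, each containing at least a $1/(2k)$ fraction of that level. Let the *region* $T_j$ consist of the descendants of group $j$ with depth in $(h+d,h+2d]$. Draw independent uniform bits $b_j$. Set $s=b_j$ on $T_j$ and $s=0$ elsewhere, and label the nodes by a uniformly random permutation.

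We have $z_u^*=\sum_ja_jb_j$ for fixed coefficients $a_j$. Lemma 1 gives $1/8\le\rho^d\le1/2$, and the choice of $h$ gives $\rho^{h-1}\ge k^{-1/\gamma}$. Hence
$$a_j\ge\frac{\tau_{h+d}-\tau_{h+2d}}{2k}\ge\frac{\rho^{h+d+1}(1-\rho^d)}{2k}\ge a:=\frac{k^{-1-1/\gamma}}{128}.$$

*Step 2: Few regions are reached.* Call a query a *jump* if its label is not that of $u$ and has appeared in no earlier query or answer. Given the past, a jump lands uniformly among at least $n-2q-1$ nodes. We may take the girth, and hence $n$, so large that with probability at least $0.9$ no jump lands within distance $R+q$ of $u$.

On this event, every node of $T_j$ that the algorithm sees is joined to $u$ by a path of at most $q$ queried edges. By the girth bound, this is the tree path, which has at least $d$ edges below group $j$. Edges below different groups are distinct. So at most $q/d\le k/2$ regions are reached.

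*Step 3: The unread bits cause an error.* Stop the algorithm, with output $0$, if it is about to read opinions in more than $k/2$ regions. This changes its success probability by at most $0.1$. Condition on the labels, the coins and the bits read. The output is now fixed, while at least $k/2$ bits remain independent and uniform. By (2), the success probability is at most
$$(1+2\epsilon/a)\sqrt{2/k}\le0.1+256\sqrt2\,\epsilon k^{1/\beta}<0.47.$$
The original algorithm therefore succeeds with probability less than $0.57$, a contradiction. ∎

### A.5 Proof of Proposition 5

Let $h$ be least with $M:=(d-1)^h\ge18q$, so that $M\le18qd$. Take a $d$-regular graph of girth greater than $2h$, and let the innate opinions be independent uniform bits.

Fix $u$ and the coins. There are at least $M$ nodes at distance $h$ from $u$, and each has coefficient at least $c\theta^h=cM^{-1-1/\gamma}$ in $z_u^*$. Condition on all opinions at other distances and on all opinions read. At least $M/2$ bits remain independent and uniform. Applying (2), and averaging over $u$ and the coins, gives
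$$\frac23\le\sqrt{\frac2M}+\frac{2\sqrt2\,\epsilon}{c}M^{1/\beta}.$$
The first term is at most $1/3$, so $M\ge(c/(9\epsilon))^\beta$. Since $c>1/(d+1)$ and $\beta<2$, we get $q=\Omega(d^{-3}\epsilon^{-\beta})$. ∎

### A.6 Proof of Lemma 7

*Step 1: A notion of small error.* We use a form of singular-value approximation [22] over the complex numbers. Let $\mathcal D_M(y)=\|y\|^2-\|My\|^2$. Then
$$\mathcal D_{MM'}(y)=\mathcal D_M(M'y)+\mathcal D_{M'}(y),\qquad \mathcal D_{(MM')^*}(x)=\mathcal D_{M^*}(x)+\mathcal D_{M'^*}(M^*x).\tag{3}$$
For $\|M\|\le1$, call $F$ *$\alpha$-small for $M$* if
$$|\langle x,Fy\rangle|\le\alpha\sqrt{\mathcal D_{M^*}(x)\,\mathcal D_M(y)}\quad\text{for all }x,y.$$
This implies $\|F\|\le\alpha$, $\|Fy\|^2\le\alpha^2\mathcal D_M(y)$ and $\|F^*x\|^2\le\alpha^2\mathcal D_{M^*}(x)$. We need two properties.

(a) *If $F$ and $F'$ are $\alpha$-small for $M$ and $M'$ respectively, then $(M+F)(M'+F')-MM'$ is $(\alpha+\alpha^2)$-small for $MM'$.*

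Indeed, $|\langle x,(FM'+MF')y\rangle|$ is at most
$$\alpha\sqrt{\mathcal D_{M^*}(x)\mathcal D_M(M'y)}+\alpha\sqrt{\mathcal D_{M'^*}(M^*x)\mathcal D_{M'}(y)}\le\alpha\sqrt{\mathcal D_{(MM')^*}(x)\mathcal D_{MM'}(y)},$$
by Cauchy–Schwarz and (3). Also $|\langle x,FF'y\rangle|\le\|F^*x\|\|F'y\|$, so $FF'$ is $\alpha^2$-small for $MM'$ by (3).

(b) *If $F$ is $\alpha$-small for $M$, then $\mathcal D_{M+F}\le(1+2\alpha)\mathcal D_M$, and likewise for the adjoints.*

Indeed, $\mathcal D_M(y)-\mathcal D_{M^*}(My)=\|y-M^*My\|^2\ge0$. Therefore
$$\mathcal D_{M+F}(y)\le\mathcal D_M(y)+2|\langle My,Fy\rangle|\le(1+2\alpha)\mathcal D_M(y).$$
The adjoint statement follows because $F^*$ is $\alpha$-small for $M^*$.

*Step 2: The seeds.* This is the generator of [13]. Let $\mu=1/(16m^2)$, and let $\lambda$ be the largest power of two that is at most $\mu/(2R)$. Let $S_0=\Sigma$, and let $S_{h+1}$ be the edge set of the $\lambda$-expander on $S_h$. Each element of $S_h$ has a word of length $2^h$: the word of an edge $(a,b)$ concatenates those of $a$ and $b$. The set $S=S_m$ has size at most $|\Sigma|(4\lambda^{-2})^m$, as required.

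Let $K\subseteq\{1,\dots,2^m\}$ be a dyadic interval of size $2^h$, and let $t_K$ count its elements that are at most $t$. For $a\in S_h$, let $U_{K,a}$ be the product along the first $t_K$ letters of the word of $a$. Define
$$P_K=P^{t_K},\qquad Q_K=\mathbb E_{a\in S_h}U_{K,a}.$$
Repeatedly taking left endpoints maps a uniform element of $S$ to a uniform element of $S_h$. So each $Q_K$ is an $S$-average.

If $K$ has left half $K'$ and right half $K''$, then $U_{K,(a,b)}=U_{K',a}U_{K'',b}$. Put $F_K=Q_K-Q_{K'}Q_{K''}$. The vectors $x_a=(U_{K',a}-Q_{K'})^*x$ and $y_b=(U_{K'',b}-Q_{K''})y$ have mean zero. By orthogonality, their mean squared norms are $\mathcal D_{Q_{K'}^*}(x)$ and $\mathcal D_{Q_{K''}}(y)$. Since $\|H-J\|\le\lambda$, averaging over the expander edges gives
$$|\langle x,F_Ky\rangle|=\big|\mathbb E_{(a,b)}\langle x_a,y_b\rangle\big|\le\lambda\sqrt{\mathcal D_{Q_{K'}^*}(x)\,\mathcal D_{Q_{K''}}(y)}.\tag{4}$$

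*Step 3: Interpolation.* Define matrix polynomials in a complex variable $\zeta$. For singletons let $X_K(\zeta)=Q_K=P_K$, and otherwise let
$$X_K(\zeta)=X_{K'}(\zeta)X_{K''}(\zeta)+(1-\zeta)F_K.\tag{5}$$
By induction, $X_K(0)=Q_K$ and $X_K(1)=P_K$.

We claim that if $|K|=2^h$ and $|\zeta|\le R$, then $X_K(\zeta)-P_K$ is $4h\mu$-small for $P_K$. This is clear for $h=0$. Suppose it holds for the halves of $K$, each of size $2^h$, and put $\alpha=4h\mu$. Note that $\alpha\le1/4$ and $\alpha^2\le\mu$.

The hypothesis at $\zeta=0$, together with (b) and (3), gives $\mathcal D_{Q_{K'}^*}\le2\mathcal D_{P_K^*}$ and $\mathcal D_{Q_{K''}}\le2\mathcal D_{P_K}$. By (4), $F_K$ is $2\lambda$-small for $P_K$. Since $|1-\zeta|\le2R\le\mu/\lambda$, the last term of (5) is $2\mu$-small. By (a), the first term differs from $P_K$ by an $(\alpha+\mu)$-small matrix. The total is at most $4(h+1)\mu$, which proves the claim.

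Now let $X(\zeta)=\sum_jX^{[j]}\zeta^j$ be the polynomial of the full interval. The claim gives $\|X(\zeta)\|\le2$ for $|\zeta|\le R$. Cauchy's estimate then gives $\|X^{[j]}\|\le2R^{-j}$. Since $X(1)=P^t$,
$$\Big\|P^t-\sum_{j<k}X^{[j]}\Big\|\le4R^{-k}.$$

*Step 4: Counting terms.* By (5), $X_K^{[0]}=Q_K$, and for $j\ge1$,
$$X_K^{[j]}=\sum_{i=0}^jX_{K'}^{[i]}X_{K''}^{[j-i]}-\mathbf 1_{j=1}\,(Q_K-Q_{K'}Q_{K''}).$$
For singletons, the coefficients with $j\ge1$ vanish. By induction on $h$, if $|K|=2^h$, then $X_K^{[j]}$ expands into at most $4^{hj}$ signed products with at most $hj+1$ factors each. For $j\ge1$, the induction step uses $(j+1)4^{hj}+2\le4^{(h+1)j}$ and $hj+2\le(h+1)j+1$.

The intervals in each product partition $K$, so their word lengths add up to $t_K$. Summing over $j<k$ gives at most $4^{mk}$ products of at most $mk$ factors. Constructing the expanders and unfolding the recursion takes the stated time. ∎

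### A.7 Proof of Lemma 8

Let $N=|S|$, and write the factors as $Q_i=\mathbb E_{a\in S}U_{i,a}$. For $N\times N$ matrices $M_1,\dots,M_{q-1}$, define
$$\Phi(M_1,\dots,M_{q-1})=\frac1N\sum_{a_1,\dots,a_q\in S}\Big(\prod_{i<q}M_i(a_i,a_{i+1})\Big)U_{1,a_1}\cdots U_{q,a_q}.$$
This map is multilinear, and $\Phi(J,\dots,J)=Q_1\cdots Q_q$.

Let $\mathbf U_i$ be the block-diagonal orthogonal matrix with blocks $U_{i,a}$, and let $\iota$ be the isometry $y\mapsto N^{-1/2}\mathbf 1\otimes y$. Then
$$\Phi(M_1,\dots,M_{q-1})=\iota^*\mathbf U_1(M_1\otimes I)\mathbf U_2\cdots(M_{q-1}\otimes I)\mathbf U_q\,\iota,$$
so its norm is at most $\prod_i\|M_i\|$.

Let $H_j$ be the matrix of the $2^{-j}$-expander on $S$. Set $\Delta_0=H_0$ and $\Delta_j=H_j-H_{j-1}$ for $j\ge1$. Then $\|\Delta_j\|\le3\cdot2^{-j}$, and each row of $\Delta_j$ has at most $5\cdot4^j$ nonzero entries. Since $H_j=J$ once $4^{j+1}\ge N$, we have the finite expansion
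$$Q_1\cdots Q_q=\sum_{\mathbf j\in\mathbb Z_{\ge0}^{q-1}}\Phi(\Delta_{j_1},\dots,\Delta_{j_{q-1}}).$$

Keep the terms with $|\mathbf j|=\sum_ij_i\le T$, where $T$ is defined by $2^{(1-\xi)T}=(6/\xi)^q/\eta'$. As $1-2^{-\xi}\ge\xi/2$, we have $\sum_{\mathbf j}2^{-\xi|\mathbf j|}\le(2/\xi)^q$. So the dropped terms have total norm at most
$$3^q\sum_{|\mathbf j|>T}2^{-|\mathbf j|}\le3^q\,2^{-(1-\xi)T}(2/\xi)^q=\eta'.$$
The number of seed sequences in the kept terms is at most
$$N5^q\sum_{|\mathbf j|\le T}4^{|\mathbf j|}\le N(10/\xi)^q\,2^{(2+\xi)T}\le N\eta'^{-2-6\xi}\xi^{-O(q)}.$$
The last step uses $(2+\xi)/(1-\xi)\le2+6\xi$ for $\xi\le1/2$.

The $O(\log N)$ distinct matrices $H_j$ take time $N^{O(1)}$ to construct. A depth-first search through the nonzero entries of the $\Delta_j$ then lists the sequences and their coefficients, in time $O(q)$ times the bound above. ∎

### A.8 Proof of Theorem 9

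*Step 1: Expanders of every size.* We show that for every $N$, some average $H$ of $O(1)$ explicit permutation matrices on $N$ points satisfies $\|H-J\|\le0.9$. For $N\le8$, use all cyclic shifts.

For $N\ge9$, let $k=\lfloor\sqrt N\rfloor$, so that $k^2\ge3N/5$. Let $J_1$ and $J_2$ average over the first and the last $k^2$ points respectively, fixing the other coordinates. These two sets cut the points into at most three parts. The product $J_1J_2$ annihilates vectors that sum to zero on each part. If $N>k^2$, then on the mean-zero vectors that are constant on each part, $J_1$ and $J_2$ project onto lines whose angle has cosine $(N-k^2)/k^2$. If $N=k^2$, then $J_1J_2=J$. In both cases $\|J_1J_2-J\|\le2/3$.

Replacing each $J_i$ by a fixed power of the Gabber–Galil matrix that is within $1/10$ of it gives $H$. By repeating permutations, we use the same number for every $N$. Powers of $H$ then achieve error $\lambda$ with $\lambda^{-O(1)}$ permutations.

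*Step 2: Truncation.* Give each node $v$ its $d_v$ edge ports and exactly one dummy port. Let $\mathbf J$ replace each entry of a vector on ports by the average over the ports of the same node. Let $(Zf)(p)=f(\operatorname{rot}(p))$ on edge ports and $(Zf)(p)=0$ on dummy ports. Then $Z$ is the average of two signed permutation matrices. Let $b$ equal $s_v$ on the dummy port of $v$ and zero elsewhere, so that $\|b\|\le\sqrt n$.

The vector $f$ with value $z_v^*$ on all ports of $v$ satisfies $f=\mathbf Jb+\mathbf JZf$. Thus
$$f=\sum_{t<\ell}(\mathbf JZ)^t\mathbf Jb+(\mathbf JZ)^\ell f.$$
At the ports of $u$, the last term equals $(W^\ell z^*)_u$, where $W=(I+D)^{-1}A$. The vectors $W^t\mathbf 1$ lie in $[0,1]^n$ and are entrywise nonincreasing in $t$. Their sum over $t\ge0$ is $(I+L)^{-1}(I+D)\mathbf 1$, whose entries add up to at most $n(1+\bar d)$. For $\ell=\lceil9(1+\bar d)/\epsilon^2\rceil$, we obtain
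$$\|W^\ell z^*\|^2\le\mathbf 1^{\top}W^\ell\mathbf 1\le n(1+\bar d)/\ell\le\epsilon^2n/9.$$

*Step 3: Derandomization.* Apply Step 1 at every node to replace $\mathbf J$ by a matrix $\mathbf H$ with $\|\mathbf H-\mathbf J\|\le\epsilon/(3\ell^2)$. All matrices involved have norm at most 1, so the truncated sum changes by at most $\epsilon\sqrt n/3$.

The matrix $P=\mathbf HZ$ is an average of $\ell^{O(1)}$ signed permutation matrices, which are orthogonal. Replace each $P^t$ using Proposition 6 with $\eta=\epsilon/(3\ell)$. This adds error at most $\epsilon\sqrt n/3$. Let $\tilde z_u$ be the entry of the resulting vector at the dummy port of $u$. The three errors sum to at most $\epsilon\sqrt n$.

Proposition 6 is used with $m,\Lambda=O(\Gamma)$. Each listed word, together with the final factor $\mathbf Hb$, requires $\ell^{O(1)}$ evaluations of $\operatorname{rot}$ and of the permutations from Step 1. Each evaluation takes time $O(\log n)$, using binary search in the sorted lists for $\operatorname{rot}$. The total time is $2^{O(\Gamma^{3/2}\sqrt{\log\Gamma})}\log n$. ∎
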